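# One Coordinate per Expert: A Short Proof of the Structural Flexibility of S'MoRE

Claude

*Autonomous unpublished manuscript*

**Abstract.** S'MoRE (Zeng et al., 2025) is a fine-tuning adapter that routes each token through a tree of low-rank experts. Its main theorem says that, with an ideal router and the router weights omitted, suitable parameters give every routing tree a different output. The original argument lets an MLP simulate the Weisfeiler–Lehman test. We replace it with a one-paragraph induction in which the MLP is a plain ReLU. No isomorphism test, multiset code or approximation theorem is needed. With one bias vector per expert, a single choice of parameters attains the claimed count on every token. Without biases, the same induction attains it on every token outside any prescribed hyperplane through the origin, and hence on any prescribed countable set of nonzero tokens. Some such convention is necessary: without expert biases, all trees give the same output on the zero token.

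## 1 Introduction

Low-rank adapters (Hu et al., 2021) specialize a large language model by training few parameters. Mixtures of such adapters add capacity by letting each token choose its experts. S'MoRE (Zeng et al., 2025) also lets the token choose how the experts are wired together. Its capacity is measured by *structural flexibility*, the number of outputs that one token can receive as the routing varies. The main result of that paper (Theorem 3.4, numbered 4.4 in the first arXiv version) is that this number can equal the number of routing trees.

Counting the trees is easy. The substance of the theorem is that summing over a node's children need not lose information. Zeng et al. obtain this from the theory of graph neural networks (GNNs). They regard a layer as a variant of the Graph Isomorphism Network, use an MLP to make color refinement injective, and appeal to the Weisfeiler–Lehman (WL) test.

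How much of that theory is needed? It is built for neighborhoods in which labels repeat. In a routing tree, *siblings are always different experts*. If each expert writes only to its own coordinate, the sum over the children is just a list of their messages.

**Proposed work.** We show that a ReLU enforces this arrangement. If $e_n$ is a standard basis vector and $\mathbf 1$ is the all-ones vector, then

$$\operatorname{ReLU}(e_n-z\mathbf 1)=(1-z)\,e_n\qquad\text{for } 0\le z<1. \tag{1}$$

We let $n$ name a child and $z$ name the subtree below it. The position of the nonzero entry then records the child, and its value records the subtree. Induction on the depth gives the theorem for all depths, expert counts, fanouts and ranks, at the original layer widths.

The statement needs one convention. The propagation rule displayed by Zeng et al. has no bias term, and for that rule the theorem cannot hold on all of $\mathbb R^d$ (Proposition 4.2). One must either give the experts biases or exclude some tokens. We prove the full count under both readings (Theorem 4.1).

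## 2 Related Work

**Structural mixtures.** The model, the definition of flexibility and the counting formula are due to Zeng et al. (2025). Our account of their proof follows the outline in their main text, and we know of no other proof. Our contribution is the separation argument. We claim no novelty for counting the trees or for allowing biases.

**Injective aggregation.** The standard way to make a sum injective is to send each possible message to a different power of a fixed base (Zaheer et al., 2017; Xu et al., 2019). An MLP must then realize this code, which requires an approximation or interpolation result. Direct interpolation here would use about one hidden unit per pair of an expert and a subtree.

Morris et al. (2019) instead keep distinct messages linearly independent, in a dimension that grows with the graph. Amir et al. (2023) reach dimension one with analytic non-polynomial activations. Bravo et al. (2024) give the simplest proof of that result known to us. It rests on a lemma that suitable values of an analytic function are linearly independent over $\mathbb Q$.

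All of these methods keep arbitrary multisets of messages apart. We only keep the experts apart, and Eq. (1) takes the place of the code and of the lemma that realizes it. In exchange, our argument does not apply to general graphs.

**Slots and gates.** Our ingredients are classical. Storing a structure as a sum of values bound to independent role vectors is Smolensky's (1990) tensor product representation. That sums of orthogonal features lose no information is also used by Rubio-Madrigal and Burkholz (2026). Siegelmann and Sontag (1995) store discrete data in real numbers and use a piecewise linear activation as a gate. Hammer (2000) studies recursive encodings of trees. Eq. (1) carries out role binding with the single weight matrix that all experts of a S'MoRE layer share.

## 3 Preliminaries

**Routing formulation.** There are $L$ layers. For $0\le\ell<L$, layer $\ell+1$ has $s_\ell$ experts of rank $r_\ell\ge1$ and a fanout $f_\ell$ with $1\le f_\ell\le s_\ell$. Define the routing trees recursively. The set $\mathcal T_0$ has one element, and $\mathcal T_{\ell+1}$ consists of all

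$$t=\big(S,(t_n)_{n\in S}\big),\qquad S\subseteq\{1,\dots,s_\ell\},\quad |S|=f_\ell,\quad t_n\in\mathcal T_\ell .$$

Here $S$ is the set of selected children and $t_n$ is the tree below child $n$. An ideal router may select any tree in $\mathcal T_L$.

**Propagation formulation.** The widths are $d_0=0$ and $d_{\ell+1}=d_\ell+s_\ell r_\ell$. The parameters $\Theta$ are

$$A_\ell^n\in\mathbb R^{r_\ell\times d},\qquad B_\ell^n\in\mathbb R^{d_{\ell+1}\times r_\ell},\qquad W_\ell\in\mathbb R^{d_{\ell+1}\times d_\ell},\qquad b_\ell^n\in\mathbb R^{d_{\ell+1}}.$$

For a token $x\in\mathbb R^d$, let $h_0$ be the empty vector and

$$h_{\ell+1}(t;x)=\sum_{n\in S}\sigma\big(B_\ell^nA_\ell^n x+b_\ell^n+W_\ell\,h_\ell(t_n;x)\big). \tag{2}$$

The map $\sigma$ is shared by the experts of a layer. As in the original theorem, the router's scalar weights are omitted. We call $\Theta$ *bias-free* if every $b_\ell^n$ is zero, which gives the rule displayed by Zeng et al.

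**Structural flexibility.** Put $F_\ell=f_\ell\cdots f_{L-1}$ and $F_L=1$, and define

$$\operatorname{dist}(x;\Theta)=\big|\{h_L(t;x):t\in\mathcal T_L\}\big|,\qquad \Gamma=\prod_{\ell=0}^{L-1}\binom{s_\ell}{f_\ell}^{F_{\ell+1}} .$$

*Remark.* Coordinatewise ReLU is the one-hidden-layer MLP with identity weight matrices and zero biases. A construction with $\sigma=\operatorname{ReLU}$ therefore proves the statement for $\sigma$ an MLP.

## 4 One Coordinate per Expert

### 4.1 Model Capacity

**Theorem 4.1.** *Let $\sigma=\operatorname{ReLU}$, and let the depth, expert counts, fanouts and ranks be arbitrary.*

*(a) With expert biases, there is a $\Theta'$ such that $\operatorname{dist}(x;\Theta')=\Gamma$ for every $x\in\mathbb R^d$. Thus*

$$\min_{x}\operatorname{dist}(x;\Theta')=\prod_{\ell=0}^{L-1}\binom{s_\ell}{f_\ell}^{F_{\ell+1}}.$$

*(b) For every nonzero $a\in\mathbb R^d$, there is a bias-free $\Theta'$ such that $\operatorname{dist}(x;\Theta')=\Gamma$ whenever $a^\top x\ne0$. In particular, for every countable set of nonzero tokens, one bias-free $\Theta'$ attains $\Gamma$ on the whole set.*

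The proof is in Appendix A.1. For (a), expert $n$ supplies the vector $e_n$ in Eq. (1), and a rank-one matrix $W_\ell$ supplies $-z\mathbf 1$. For (b), the expert supplies $(a^\top x)(e_n-e_{n+1})$ instead. This has exactly one positive entry whichever sign $a^\top x$ takes.

**Example.** Take $L=2$, $s_0=s_1=2$, $f_0=1$, $f_1=2$ and rank one, so that $\Gamma=4$. The first layer outputs $e_1$ or $e_2$, which we name $z=\tfrac12$ and $z=\tfrac14$. By Eq. (1), the four trees give the four vectors $(u,v,0,0)$ with $u,v\in\{\tfrac12,\tfrac34\}$. The trees giving $(\tfrac12,\tfrac34,0,0)$ and $(\tfrac34,\tfrac12,0,0)$ activate the same experts and differ only in their wiring. Without the ReLU, both would give $e_1+e_2-\tfrac34\mathbf 1$.

### 4.2 The Role of the Bias

Part (b) cannot be extended to all tokens, whatever MLP is used. In the low-rank regime, it is not even enough to remove the zero token.

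**Proposition 4.2.** *Let $\Theta$ be bias-free and $\sigma$ arbitrary. Then $\operatorname{dist}(0;\Theta)=1$. If some $\ell$ has $f_\ell<s_\ell$ and $2r_\ell<d$, then also $\operatorname{dist}(x;\Theta)<\Gamma$ for some $x\neq0$.*

The proof is in Appendix A.2. The countable case of Theorem 4.1(b) still covers all nonzero tokens with floating-point entries at once, with propagation computed exactly.

## 5 Conclusion

The structural flexibility of S'MoRE follows from two facts: siblings are distinct experts, and a ReLU can confine each expert to one coordinate. This gives the full count on all tokens when experts have biases, and off a hyperplane when they do not. Like the original theorem, ours is an existence statement in exact arithmetic. It gives no bound on the gaps between outputs and says nothing about which parameters training finds.

## A Proofs

### A.1 Proof of Theorem 4.1

By definition, $|\mathcal T_0|=1$ and $|\mathcal T_{\ell+1}|=\binom{s_\ell}{f_\ell}|\mathcal T_\ell|^{f_\ell}$. Hence $|\mathcal T_L|=\Gamma$, and it suffices to make $h_L$ injective on $\mathcal T_L$. Every $h_\ell$ has nonnegative entries, being a sum of ReLU outputs.

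**Part (a).** Set $A_\ell^n=0$, $B_\ell^n=0$ and $b_\ell^n=e_n$, which is possible because $s_\ell\le d_{\ell+1}$. The outputs no longer depend on $x$. We choose $W_0,W_1,\dots$ in turn so that each $h_\ell$ is injective on $\mathcal T_\ell$. This is trivial for $h_0$.

Suppose $h_\ell$ is injective. Put $w=(\varepsilon,\varepsilon^2,\dots,\varepsilon^{d_\ell})^\top$ and $z(t)=w^\top h_\ell(t)$, so that $z=0$ when $\ell=0$. For $t\ne t'$, the difference $z(t)-z(t')$ is a nonzero polynomial in $\varepsilon$ and has finitely many roots. Since $\mathcal T_\ell$ is finite, every sufficiently small $\varepsilon>0$ makes $z$ injective with values in $[0,1)$. Fix such an $\varepsilon$ and set $W_\ell=-\mathbf 1w^\top$. For $t=(S,(t_n)_{n\in S})$, Eqs. (2) and (1) give

$$h_{\ell+1}(t)=\sum_{n\in S}\operatorname{ReLU}\big(e_n-z(t_n)\mathbf 1\big)=\sum_{n\in S}\big(1-z(t_n)\big)\,e_n .$$

The support of this vector is $S$. For $n\in S$, its $n$-th entry determines $z(t_n)$ and hence $t_n$. So $h_{\ell+1}$ is injective. ∎

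**Part (b).** Set $b_\ell^n=0$. Let the first row of $A_\ell^n$ be $a^\top$ and the first column of $B_\ell^n$ be $e_n-e_{n+1}$, with indices modulo $d_{\ell+1}$. Set all their other entries to zero. Write $h_\ell^\pm$ for the outputs when $a^\top x=\pm1$. ReLU is positively homogeneous, so for $a^\top x\neq0$ we have $h_\ell(t;x)=|a^\top x|\,h_\ell^\pm(t)$, with the sign of $a^\top x$. It therefore suffices to make both $h_L^+$ and $h_L^-$ injective.

Run the induction of (a), taking $\varepsilon$ small enough for both $z^+=w^\top h_\ell^+$ and $z^-=w^\top h_\ell^-$. If $d_{\ell+1}=1$, then $\ell=0$ and $s_0=1$, so $\mathcal T_1$ has one element and there is nothing to prove. Otherwise $e_n\ne e_{n+1}$, and the ReLU keeps only the one positive entry of $\pm(e_n-e_{n+1})-z^\pm(t_n)\mathbf 1$. Thus

$$h_{\ell+1}^+(t)=\sum_{n\in S}\big(1-z^+(t_n)\big)e_n,\qquad h_{\ell+1}^-(t)=\sum_{n\in S}\big(1-z^-(t_n)\big)e_{n+1}.$$

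In each sum, different experts occupy different coordinates, so $t$ is recovered as in (a).

For a countable set $X$ of nonzero tokens, choose a nonzero $a$ outside the hyperplanes $x^\perp$, $x\in X$. Their union has measure zero, so such an $a$ exists. ∎

### A.2 Proof of Proposition 4.2

At $x=0$, induction on Eq. (2) shows that $h_\ell(t;0)$ is a vector $c_\ell$ independent of $t$, with $c_{\ell+1}=f_\ell\,\sigma(W_\ell c_\ell)$. Hence $\operatorname{dist}(0;\Theta)=1$.

Now suppose $f_\ell<s_\ell$ and $2r_\ell<d$. The matrices $A_\ell^1$ and $A_\ell^2$ have fewer than $d$ rows in total, so some $x\ne0$ satisfies $A_\ell^1x=A_\ell^2x=0$. Take a tree in which some node selects expert 1 but not expert 2 from layer $\ell+1$. Replace that child by expert 2, keeping the tree below it. The new tree is different, but every summand in Eq. (2) is unchanged. Hence $\operatorname{dist}(x;\Theta)<|\mathcal T_L|=\Gamma$. ∎
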